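# For Point Clouds, Invariant Representations can Beat the √n Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation of a cloud of $n$ points should ignore the order of the points, and distances between representations should track the cost of the best matching between the clouds. How accurately this can be done is a basic question in invariant machine learning. The best published distortion bound is of order $n^2$, and the sorting embeddings that achieve it cannot have distortion below order $\sqrt n$. We show that this barrier does not apply to all invariant representations, by constructing one with distortion $O(n^{1/4}\log n)$ in every dimension. We then let the representation depend on a data distribution. It must not expand any distance, and it must preserve distances between data clouds in mean square. In this setting we settle the question: the optimal distortion is $\Theta(\sqrt{\log n})$, and on a finite dataset a semidefinite program attains it.

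## 1 Introduction

Many inputs to learning algorithms are unordered collections of vectors. Consider a retrieval system for shapes, where each shape is stored as $n$ points sampled from its surface. Reordering the points changes the stored array but not the shape. A document stored as a bag of word vectors has the same ambiguity, as does the neighborhood of a node in a graph neural network. We would like to map each such collection to a vector and then use Euclidean tools for search and clustering.

The problem has two ingredients.

- A *cloud* is an array $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. The symmetric group $S_n$ acts by reordering its points.
- The *matching distance* is $D(x,y)=\min_{g\in S_n}\big(\sum_i\|x_i-y_{g(i)}\|^2\big)^{1/2}$. This is $\sqrt n$ times the 2-Wasserstein distance between the empirical measures.

The case $d=1$ is a useful guide. There, sorting the points gives a vector whose Euclidean distances equal $D$ exactly. In higher dimensions we ask for an approximate version.

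**Definition (Low distortion, informal).** An order-independent representation $F$ has distortion $\kappa$ if

- (A) it never increases matching distances, and
- (B) it shrinks them by a factor of at most $\kappa$.

The standard construction sorts many one-dimensional projections of the cloud [5]. Dym, Wellershoff, Tsoukanis, Levy and Balan [9] showed that suitable projections give distortion of order $n^2$, and that for $d\ge2$ every choice gives distortion $\Omega(\sqrt n)$. They ask about the distortion of other invariant embeddings. A second natural route passes through the earth mover's distance, but that distance can itself differ from $D$ by a factor of $\sqrt n$. It has thus been unclear whether any representation can do better than $\sqrt n$.

**Fitting the representation to data.** Representations are usually learned, so it is also natural to require (B) only on average over a data distribution. We still require (A) for all clouds, so that an arbitrary query stays close to its neighbors.

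**Our contributions.**

- We give an explicit invariant representation with distortion $O(n^{1/4}\log n)$, independently of $d$.
- We show that every data distribution has an invariant representation with average distortion $O(\sqrt{\log n})$. A construction of Khot and Naor shows that this is optimal.
- We deduce a partitioning theorem for near-neighbor graphs of clouds, of the kind used in data-dependent hashing.

### 1.1 Related Work

The Euclidean distortion of orbit spaces is studied systematically in [8, 6]. Sum pooling with smooth activations can be injective on clouds but is not bi-Lipschitz [2]. Max filtering applies to all finite groups, but its general distortion bound is polynomial in the order of the group [14], which here is $n!$. The closest upper bound to ours is that of [9]. Lower bounds of order $\sqrt{\log n}$ follow from [13] and, already in $\mathbb R^3$, from [3].

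Average distortion was introduced in [16]. Naor [15] proved a bound of order $\sqrt{\log(\text{dimension})}$ for the square root of any norm. Our bound has a similar form but concerns $D$ itself. The link with data-dependent hashing is due to [4], and [12] constructs data-dependent hashing for the earth mover's distance, where costs are not squared.

Several of our tools have earlier sources. Gaussian densities were used to embed flat tori in [1], and shifted grids to embed the earth mover's distance in [11]. The main inequality in Lemma 6 is the comparison of Zolotarev and Wasserstein distances in [7]; we give a short proof that also supplies a gradient bound. Our semidefinite program is a form of maximum variance unfolding [18], whose dual was interpreted as a Markov process in [17]. The lifting argument in Lemma 9 follows [3], and the rounding in Lemma 10 is an approximate Voronoi diagram in the spirit of [10].

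### 1.2 Notational Preliminaries

Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, so $D(x,y)=\min_g\|x-gy\|$. A map is *invariant* if $F(gx)=F(x)$ for all permutations $g$. An invariant map that is $L$-Lipschitz for $\|\cdot\|$ is also $L$-Lipschitz for $D$.

We write $x^\circ$ for the cloud $x$ translated to have mean zero. A linear map on $\mathbb R^d$ acts on a cloud point by point. A number is *dyadic* if it is an integer power of 2. The density of $\mathcal N(0,\sigma^2I)$ is $\gamma_\sigma$, with the dimension clear from context. The standard facts we use are stated in Appendix A.

## 2 A Formal Framework for Invariant Representations

**Definition (Distortion).** Let $F$ be an invariant map from $(\mathbb R^d)^n$ to a Hilbert space such that
$$\|F(x)-F(y)\|\le D(x,y)\quad\text{for all }x,y.\tag{A}$$
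It has *distortion* at most $\kappa$ if
$$\|F(x)-F(y)\|\ge D(x,y)/\kappa\quad\text{for all }x,y.\tag{B}$$
It has *average distortion* at most $\kappa$ on a distribution $\mu$ if, for independent $X,X'\sim\mu$,
$$\mathbb E\|F(X)-F(X')\|^2\ge \mathbb E\,D(X,X')^2/\kappa^2.\tag{B$'$}$$

**Theorem 1 (Beating $\sqrt n$).** For all $n$ and $d$ there is an invariant map with distortion at most
$$C\,n^{1/4}\sqrt{\min\{d,\log n\}\cdot\log n}.$$

**Theorem 2 (Average Distortion).** For all $n$ and $d$, and every distribution $\mu$ on $(\mathbb R^d)^n$ with finite second moment, there is an invariant map with average distortion at most $C\sqrt{\log n}$ on $\mu$.

The matching lower bound is the coding argument of Khot and Naor [13]. We include its proof for completeness.

**Proposition 3 (Optimality).** If $d\ge\log_2n$, there is a finitely supported $\mu$ on which every invariant map satisfying (A) has average distortion at least $\sqrt{\log n}/C$.

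Theorem 2 has the following consequence, which is the type of statement from which [4] builds data-dependent hashing. In a weighted graph, the *volume* of a vertex set is its total degree. Its *conductance* is the weight of the edges leaving it divided by its volume.

**Corollary 4 (A Dense Ball or a Sparse Cut).** Let $0<\varepsilon<1$. Consider a finite weighted graph whose vertices are clouds and whose edges join clouds at matching distance at most $r$. Either some $D$-ball of radius $Cr\sqrt{\log n}/\varepsilon$ contains at least half of the volume, or some set with at most half of the volume has conductance at most $\varepsilon$.

**Remark.** We determine the optimal average distortion, but not the optimal worst-case distortion. In high dimension the latter lies between orders $\sqrt{\log n}$ and $n^{1/4}\log n$. The map in Theorem 1 is infinite dimensional, and we make no claim about the cost of evaluating it.

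Section 3 introduces the two constructions. Section 4 analyzes the first and Section 5 the second. Section 6 removes the dependence on $d$ and extends a fitted representation to all clouds. Complete proofs are in the appendices.

## 3 Theoretical Results

**Our Features.** Let $x$ be a cloud of $m\le n$ points in $\mathbb R^k$. For $\sigma>0$ define
$$p_{\sigma,x}(z)=\frac1{m!}\sum_{g\in S_m}\gamma_\sigma(z-gx),\qquad q_{\sigma,x}(u)=\sum_{i=1}^m\gamma_\sigma(u-x_i),$$
where $z\in(\mathbb R^k)^m$ and $u\in\mathbb R^k$. The first is the density of the whole cloud after adding noise and shuffling. The second is an unnormalized kernel density estimate. Our feature at scale $\sigma$ is
$$U_\sigma(x)=\big(\sigma\sqrt{p_{\sigma,x}},\ \sigma\sqrt{q_{\sigma,x}}\big)\in L^2\big((\mathbb R^k)^m\big)\oplus L^2(\mathbb R^k).$$
It is invariant and has norm $\sigma\sqrt{m+1}$.

We also use the sorting feature $\Psi(x)$. This is the function that sends $\theta\in\mathbb R^k$ to the sorted list of the numbers $\langle\theta,x_i\rangle$, viewed in $L^2$ of the standard Gaussian measure. It is invariant and 1-Lipschitz.

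**Our Objective.** Suppose $\mu$ gives masses $\pi_s>0$ to finitely many clouds $x^s$, no two of which are reorderings of each other. We choose vectors $F_s$ that attain
$$V=\max\Big\{\sum_{s,s'}\pi_s\pi_{s'}\|F_s-F_{s'}\|^2\ :\ \|F_s-F_{s'}\|\le D(x^s,x^{s'})\text{ for all }s,s'\Big\}.\tag{1}$$
This is a semidefinite program in the Gram matrix of the $F_s$.

**Proof Overview.** Two clouds at distance $\delta$ are separated by a statistic $\sum_i\varphi(x_i)$ whose values differ by at least $\delta^2/2$, where $\varphi$ has a bounded Hessian. Add noise of size about $\delta/n^{1/4}$ to every point. The fluctuations of the statistic then stay below the gap. If the gap in means survives the noise, the densities $p$ are far apart. If it does not, the heat equation shows that the densities $q$ were far apart at some smaller scale.

This gives a good scale for each pair, but one cloud can have structure at about $n$ unrelated scales. We therefore apply $U_\sigma$ to centered clusters. A perturbation then affects widely separated scales in nearly orthogonal ways, and all scales together cost only a factor of $\sqrt{\log n}$. This leads to Theorem 1.

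For Theorem 2, the dual of (1) gives a rapidly mixing Markov chain on the data that moves a distance of at most $\sqrt{tV}$ in time $t$. The whole cloud may need much longer than $\log n$ to mix. However, after a random projection, the expected numbers of points in grid cells mix in time $O(\log n)$. These expected counts are enough to build a fractional matching between two independent clouds. An integral matching is at least as cheap, so typical distances are $O(\sqrt{V\log n})$.

## 4 Properties of the Features

In this section clouds lie in $\mathbb R^k$, and $\Lambda=\sqrt k\,n^{1/4}$. We begin with the regularity of a single feature.

**Lemma 5 (Smoothness).** The map $U_\sigma$ is continuously differentiable. In operator norm, $\|U_\sigma'(x)\|\le1$ and $\|U'_\sigma(x)-U'_\sigma(y)\|\le2\|x-y\|/\sigma$.

Next we record the separating statistic.

**Lemma 6 (Existence of a Smooth Witness).** Suppose $\|x-y\|=D(x,y)=\delta$. There is a function $\varphi:\mathbb R^k\to\mathbb R$ with 2-Lipschitz gradient such that
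$$\sum_i\varphi(x_i)-\sum_i\varphi(y_i)\ge\frac{\delta^2}2,\qquad \max\{\|\nabla\varphi(x_i)\|,\|\nabla\varphi(y_i)\|\}\le2\|x_i-y_i\|\ \text{ for all }i.$$

The witness depends on the pair. The key point is that the features detect it without depending on the pair.

**Lemma 7 (Some Scale Separates).** Let $x,y$ have $m\le n$ points each, with $D(x,y)=\delta>0$. There is a dyadic $\tau\le\delta$ with $\|U_\tau(x)-U_\tau(y)\|\ge\delta/(40\Lambda)$.

### 4.1 Combining the Scales

Let $N=2nk$, and let $R$ be the least power of 2 above $10^4n^3k^2$. For $b\in\{R^j:j\in\mathbb Z\}$ and $l\in\{0,\dots,N-1\}$, consider the grid cut out by the hyperplanes on which some coordinate is congruent to $8lb$ modulo $8Nb$. Its cells have diameter at most $Rb$.

Let $h_{b,l}(x)$ be the least distance from a point of $x$ to these hyperplanes, and put
$$\alpha_{b,l}(x)=\min\{1,\max\{0,h_{b,l}(x)/b-1\}\}.$$
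Let $x_Q$ be the subcloud of points in the cell $Q$. Define
$$\Phi_{b,l}(x)=\alpha_{b,l}(x)\,\big(U_\sigma(x_Q^\circ)-U_\sigma(0)\big)_{Q,\sigma},$$
where $Q$ ranges over nonempty cells and $\sigma$ over dyadic numbers in $[b/R^3,b/R]$.

Here each triple $(Q,m,\sigma)$ has its own orthogonal copy of the target space of $U_\sigma$ on $m$-point clouds. The block for $Q$ is placed in the copy where $m$ is the size of $x_Q$, and the other copies hold zero. If $\alpha_{b,l}(x)=0$, then $\Phi_{b,l}(x)=0$. The full representation is the invariant map
$$\Phi(x)=\Big(\Psi(x),\ \big(N^{-1/2}\Phi_{b,l}(x)\big)_{b,l}\Big).$$

**Lemma 8 (All Scales Together).** The vector $\Phi(x)$ has finite norm, and for all $n$-point clouds $x,y$ in $\mathbb R^k$,
$$\frac{D(x,y)}{120\Lambda}\le\|\Phi(x)-\Phi(y)\|\le C\sqrt{\log(nk)}\;D(x,y).$$

## 5 Properties of the Optimum

We now turn to (1). Here $\mu$ is finitely supported and $X,X'\sim\mu$ are independent.

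**Lemma 9 (The Dual Chain).** There is a stationary continuous-time Markov chain $(X_t)$ with marginal $\mu$ such that, for all $t\ge0$:

1. $\operatorname{Var}\big(\mathbb E[f(X_t)\mid X_0]\big)\le e^{-2t}\operatorname{Var}f(X)$ for every real function $f$.
2. $\mathbb E\,D(X_0,X_t)^2\le tV$.

Moreover, $\operatorname{Var}D(X,X')\le V$.

The next lemma compares independent clouds with clouds joined by a short run of this chain. The length of the run does not depend on the size of the dataset.

**Lemma 10 (Mixing of Counts Suffices).** For all $k,n$ there is a time $t\le C(k+\log n)$ such that, for every linear $\Pi:\mathbb R^d\to\mathbb R^k$ and every $\Delta>0$,
$$\mathbb E\min\{D(\Pi X,\Pi X'),\Delta\}\le4\big(\mathbb E\,D(\Pi X_0,\Pi X_t)^2\big)^{1/2}+\frac\Delta8.$$

## 6 Generalization to All Dimensions and Unseen Clouds

Lemmas 8 and 10 depend on the dimension $k$. The usual Johnson–Lindenstrauss argument lets us take $k=O(\log n)$.

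**Lemma 11 (Random Projection).** Let $k=\lceil4\ln(2n^2)\rceil$, and let $\Pi\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries. For all clouds $x,y$,
$$\mathbb E\,D(\Pi x,\Pi y)^2\le D(x,y)^2,\qquad \Pr\big[D(\Pi x,\Pi y)\ge D(x,y)/2\big]\ge\tfrac12.$$

The program (1) assigns vectors only to the data. They extend to all clouds without any loss in (A).

**Lemma 12 (Extension).** For every feasible point $(F_s)$ of (1), there is an invariant map $F$ on $(\mathbb R^d)^n$ that satisfies (A) and has $F(x^s)=F_s$ for all $s$.

Lemmas 8 and 11 give Theorem 1, and Lemmas 9–12 give Theorem 2. Appendix D contains both deductions.

## 7 Conclusion and Discussion

Invariant representations of point clouds can have polynomially smaller distortion than any sorting embedding. When the representation is fitted to a distribution and contraction is measured in mean square, the optimal distortion is $\Theta(\sqrt{\log n})$.

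The main remaining question is whether worst-case distortion $n^{o(1)}$ is possible. It would also be useful to find finite-dimensional, efficiently computable features that beat $\sqrt n$, and to know how many sample clouds are needed to learn a map satisfying (B′) on the population.

## A Additional Preliminaries

**Fact A.1 (Gaussians).** For a standard Gaussian vector $\xi$ and a $C^1$ function $f$ of polynomial growth, $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$. Also, $\Pr[\chi_k^2\le k/4]\le(e^{3/4}/4)^{k/2}\le e^{-k/4}$.

**Fact A.2 (Rockafellar, Moreau).** If the identity is an optimal matching between $x$ and $y$, there is a convex $\psi:\mathbb R^k\to\mathbb R$ with $y_i\in\partial\psi(x_i)$ for all $i$. Let $e(u)=\min_z\{\psi(z)+\|u-z\|^2/2\}$, with minimizer $\operatorname{prox}(u)$. Then $\nabla e=\mathrm{id}-\operatorname{prox}$, the map $2\operatorname{prox}-\mathrm{id}$ is 1-Lipschitz, and $\operatorname{prox}(x_i+y_i)=x_i$.

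**Fact A.3 (Transport).** For measures of equal mass on a metric space, the square root of the optimal quadratic transport cost satisfies the triangle inequality. Between counting measures of two $n$-point clouds, some optimal plan is a permutation. On the line, matching in sorted order is optimal.

**Fact A.4 (Kirszbraun).** A 1-Lipschitz map from a subset of a Euclidean space to a Hilbert space has a 1-Lipschitz extension to the whole space.

**Fact A.5 (Cheeger).** If every set of positive volume with at most half of the total volume has conductance at least $\varepsilon$, then the random walk on the graph has spectral gap at least $\varepsilon^2/2$.

**Fact A.6 (Gilbert–Varshamov).** A Hamming ball of radius $k/10$ in $\mathbb F_2^k$ has at most $2^{0.47k}$ points. For large $k$ there is a linear code in $\mathbb F_2^k$ with dimension at least $k/2$ and minimum distance at least $k/10$.

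## B Properties of the Features: Proofs for Section 4

### B.1 Proof of Lemma 5

Both $p_{\sigma,x}$ and $q_{\sigma,x}$ have the form
$$f(z)=\sum_ac_a\gamma_\sigma(z-T_ax),$$
where $c_a>0$ and the $T_a$ are linear maps with $\|T_a\|\le1$ and $\sum_ac_a\|T_av\|^2=\|v\|^2$. For $p$ the maps are permutations. For $q$ they select one point.

Let subscripts $u,v$ denote directional derivatives in $x$, and put $\xi_a=(z-T_ax)/\sigma$. With weights $c_a\gamma_\sigma(z-T_ax)/f(z)$, the ratios $f_v/f$ and $f_{uv}/f$ are the weighted averages of
$$\frac{\langle\xi_a,T_av\rangle}\sigma\qquad\text{and}\qquad\frac{\langle\xi_a,T_au\rangle\langle\xi_a,T_av\rangle-\langle T_au,T_av\rangle}{\sigma^2}$$
respectively. Jensen's inequality and Gaussian moments give
$$\int\frac{f_v^2}f\le\frac{\|v\|^2}{\sigma^2},\qquad\int\frac{f_v^4}{f^3}\le\frac{3\|v\|^4}{\sigma^4},\qquad\int\frac{f_{uv}^2}f\le\frac{2\|u\|^2\|v\|^2}{\sigma^4}.$$

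We have $(\sqrt f)_v=f_v/(2\sqrt f)$ and $(\sqrt f)_{uv}=f_{uv}/(2\sqrt f)-f_uf_v/(4f^{3/2})$. Using Cauchy–Schwarz on the last term,
$$\|\sigma(\sqrt f)_v\|\le\frac{\|v\|}2,\qquad\|\sigma(\sqrt f)_{uv}\|\le\Big(\frac{\sqrt2}2+\frac{\sqrt3}4\Big)\frac{\|u\|\|v\|}\sigma.$$
These bounds are uniform in $x$. Taylor's formula and Minkowski's integral inequality therefore show that the pointwise first derivative is a Fréchet derivative in $L^2$, and that the second bound controls its Lipschitz constant. Combining the two components multiplies both bounds by $\sqrt2$, which proves the lemma. ∎

### B.2 Proof of Lemma 6

Take $e$ from Fact A.2 and set $\varphi(u)=\|u\|^2-e(2u)$. Then $\nabla\varphi(u)=2\operatorname{prox}(2u)-2u$ is 2-Lipschitz.

Write $v_i=x_i-y_i$ and $z_i=(x_i+y_i)/2$. We have $\nabla\varphi(z_i)=2x_i-2z_i=v_i$. Since $x_i$ and $y_i$ are at distance $\|v_i\|/2$ from $z_i$, the gradient bound follows. Finally,
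$$\varphi(x_i)-\varphi(y_i)=\int_{-1/2}^{1/2}\langle\nabla\varphi(z_i+sv_i),v_i\rangle\,ds\ge\|v_i\|^2\int_{-1/2}^{1/2}(1-2|s|)\,ds=\frac{\|v_i\|^2}2.$$
Sum over $i$. ∎

### B.3 Proof of Lemma 7

Reorder $y$ so that $\|x-y\|=\delta$. Choose a dyadic $\sigma$ with $\delta/(20\Lambda)<\sigma\le\delta/(10\Lambda)$. It suffices to derive a contradiction from
$$\|U_\tau(x)-U_\tau(y)\|\le\sigma/2\quad\text{for all dyadic }\tau\le\sigma.\tag{2}$$

Take $\varphi$ from Lemma 6 and put $T(z)=\sum_i\varphi(z_i)$. With $\xi$ a standard Gaussian cloud, define
$$M(s)=\mathbb E\,T(x+s\xi)-\mathbb E\,T(y+s\xi).$$
Then $M(0)\ge\delta^2/2$.

**The first component bounds $M(\sigma)$.** Lemma 6 gives $\|\nabla\varphi(x_i+\sigma\xi_i)\|\le2\|x_i-y_i\|+2\sigma\|\xi_i\|$, and likewise at $y_i$. By Fact A.1, both $T(x+\sigma\xi)$ and $T(y+\sigma\xi)$ have variance at most
$$B=8\sigma^2(\delta^2+nk\sigma^2).$$

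Write $p=p_{\sigma,x}$ and $\tilde p=p_{\sigma,y}$. Since $T$ is invariant, these two random variables have the laws of $T$ under $p$ and $\tilde p$. Let $c$ be the midpoint of their means. By (2), $\|\sqrt p-\sqrt{\tilde p}\|\le1/2$, so
$$|M(\sigma)|=\Big|\int(T-c)(p-\tilde p)\Big|\le\tfrac12\big\|(T-c)(\sqrt p+\sqrt{\tilde p})\big\|\le\sqrt{B+M(\sigma)^2/4}.$$
Hence
$$|M(\sigma)|\le\sqrt{4B/3}\le4\sigma\delta+4\sigma^2\sqrt{nk}.\tag{3}$$

**The second component bounds $M(\sigma)-M(0)$.** The Laplacian $\operatorname{tr}\nabla^2\varphi$ exists almost everywhere and has absolute value at most $2k$. Gaussian integration by parts gives
$$M'(s)=s\int\operatorname{tr}\nabla^2\varphi\cdot(q_{s,x}-q_{s,y}).$$

For $0<s\le\sigma$, choose a dyadic $\tau$ with $\tau\le s<2\tau$. Gaussian convolution contracts $L^1$, and each $q$ has mass at most $n$. So Cauchy–Schwarz and (2) give
$$\|q_{s,x}-q_{s,y}\|_1\le\|q_{\tau,x}-q_{\tau,y}\|_1\le2\sqrt n\,\big\|\sqrt{q_{\tau,x}}-\sqrt{q_{\tau,y}}\big\|\le\frac{\sigma\sqrt n}\tau\le\frac{2\sigma\sqrt n}s.$$
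Thus $|M'(s)|\le4k\sqrt n\,\sigma$, and
$$|M(\sigma)-M(0)|\le4\Lambda^2\sigma^2.\tag{4}$$

Since $\sqrt{nk}\le\Lambda^2$, (3) and (4) yield $\delta^2/2\le4\sigma\delta+8\Lambda^2\sigma^2\le0.48\,\delta^2$, a contradiction. ∎

### B.4 Proof of Lemma 8: The Upper Bound

Fix a cloud $x$ and a direction $v$, and write $\rho_{ij}=\|x_i-x_j\|$. A partition of the indices defines an orthogonal projection on $(\mathbb R^k)^n$, which replaces each entry by the mean over its class. For any such projection $P$,
$$\|x-Px\|^2\le\sum_{i<j\text{ in the same class}}\rho_{ij}^2.\tag{5}$$
Let $P_r$ be the projection for the connected components of the graph with edges $\{i,j\}$ such that $\rho_{ij}\le r$. The range of $P_r$ shrinks as $r$ grows.

**One grid and one scale.** Fix $b,l$. If $h_{b,l}(x)<b$, then $\Phi_{b,l}$ vanishes near $x$. Suppose instead that $h_{b,l}(x)\ge b$. The partition of the indices by cells is then constant near $x$. Let $P$ be its projection, and put $P_-=P_{b/R^4}$ and $P_+=P_{Rb}$.

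Points in different cells are at least $2b$ apart, and cells have diameter at most $Rb$. So the partition of $P_-$ refines that of $P$, which refines that of $P_+$.

Freeze the partition by cells and regard
$$H_\sigma(z)=\big(U_\sigma(z_Q^\circ)-U_\sigma(0)\big)_Q$$
as a function of all $z\in(\mathbb R^k)^n$. By Lemma 5, $\|H_\sigma'(z)u\|\le\|u-Pu\|$ for all $u$, and $H'_\sigma$ is $(2/\sigma)$-Lipschitz.

Any permutation within the classes of $P_-$ fixes $P_-x$ and leaves $H_\sigma$ unchanged. Differentiating and averaging over these permutations gives $H_\sigma'(P_-x)v=H'_\sigma(P_-x)P_-v$. This vector has norm at most $\|(P_--P)v\|\le\|(P_--P_+)v\|$. Since $\sigma\ge b/R^3$,
$$\|H'_\sigma(x)v\|\le\|(P_--P_+)v\|+\frac{2R^3}b\|x-P_-x\|\,\|v\|.\tag{6}$$

We also need the size of $H_\sigma$. The formula for $\|U_\sigma\|$ gives $\|H_\sigma(x)\|^2\le8n\sigma^2\le8nb^2/R^2$, and Lemma 5 gives $\|H_\sigma(x)\|\le\|x-Px\|$. Together with (5), these imply
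$$\frac{\|H_\sigma(x)\|^2}{b^2}\le E_b:=\sum_{i<j:\ \rho_{ij}\le Rb}\min\Big\{\frac{8n}{R^2},\frac{\rho_{ij}^2}{b^2}\Big\}.$$

The weight $\alpha_{b,l}$ is $(1/b)$-Lipschitz and at most 1. Let $K=2\log_2R+1$ be the number of scales $\sigma$. By the product rule and (6), wherever the directional derivative of $\alpha_{b,l}$ exists,
$$\|\partial_v\Phi_{b,l}(x)\|^2\le3K\Big(\|(P_--P_+)v\|^2+\frac{4R^6}{b^2}\|x-P_-x\|^2\|v\|^2+E_b\|v\|^2\Big).\tag{7}$$
The right side does not depend on $l$.

**Summing over $b$.** We treat the three terms in turn.

- The first equals $\|P_{b/R^4}v\|^2-\|P_{Rb}v\|^2$. Its sum telescopes to at most $5\|v\|^2$.
- A pair in one class of $P_-$ has $\rho_{ij}\le nb/R^4$. Over such $b$, the geometric series $\sum_b R^6\rho_{ij}^2/b^2$ is at most $2n^2/R^2$. By (5), $\sum_bR^6\|x-P_-x\|^2/b^2\le n^4/R^2\le1$.
- For a given pair, at most two values of $b$ satisfy $\rho_{ij}/R\le b<R\rho_{ij}$. The larger values contribute at most $2/R^2$ in total. So each pair contributes at most $18n/R^2$, and $\sum_bE_b\le9n^3/R^2\le1$.

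Therefore $N^{-1}\sum_{b,l}\|\partial_v\Phi_{b,l}(x)\|^2\le30K\|v\|^2$.

Each $\Phi_{b,l}$ is locally Lipschitz, and (7) holds almost everywhere along any segment in direction $v$. Integrating shows that every finite collection of the blocks $N^{-1/2}\Phi_{b,l}$ is $\sqrt{30K}$-Lipschitz. All blocks vanish at $x=0$. Passing to the limit and including $\Psi$, we find that $\Phi$ has finite norm and is $\sqrt{1+30K}$-Lipschitz. Finally, $K\le C\log(nk)$. ∎

### B.5 Proof of Lemma 8: The Lower Bound

Reorder $y$ so that $\|x-y\|=D(x,y)=\delta>0$, and choose $b$ with $b/R^2\le\delta<b/R$.

Call $l$ *good* if $h_{b,l}(x)>3b$. The parallel hyperplanes of all $N$ grids together are spaced $8b$ apart, so each of the $nk$ coordinates of $x$ rules out at most one $l$. At least $N/2$ values are therefore good.

For a good $l$, we have $\alpha_{b,l}(x)=\alpha_{b,l}(y)=1$, and $x_i$ and $y_i$ lie in the same cell for every $i$. Let $m_Q$ be the size of $x_Q$, let $a_Q$ be the difference between the means of $x_Q$ and $y_Q$, and put $\delta_Q=D(x_Q^\circ,y_Q^\circ)$. The identity matching is optimal within each cell, so
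$$\delta^2=\sum_Qm_Q\|a_Q\|^2+\sum_Q\delta_Q^2.\tag{8}$$

**Case 1: for some good $l$, the first sum is at least $\delta^2/2$.** Let $\theta$ be standard Gaussian in $\mathbb R^k$. Let $\mathcal E$ be the event that $\|\theta\|\le10\sqrt k$ and that $|\langle\theta,x_i-y_j\rangle|>10\sqrt k\,\delta$ whenever $x_i,y_j$ lie in different cells. Such pairs are at least $b$ apart. Markov's inequality and the bound on the Gaussian density give
$$\Pr[\mathcal E^c]\le\frac1{100}+\frac{10n^2\sqrt k\,\delta}b\le\frac1{50}.$$

On $\mathcal E$, the sorted projections are at distance at most $\|\theta\|\delta\le10\sqrt k\,\delta$. The sorted matching can therefore only pair points from the same cell. By Cauchy–Schwarz within each cell, its squared cost is at least
$$Z=\sum_Qm_Q\langle\theta,a_Q\rangle^2.$$
We have $\mathbb EZ\ge\delta^2/2$, and Minkowski's inequality gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. Hence
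$$\|\Psi(x)-\Psi(y)\|^2\ge\mathbb E[Z\mathbf 1_{\mathcal E}]\ge\big(1-\sqrt{3/50}\big)\,\mathbb EZ\ge\delta^2/4.$$

**Case 2: for every good $l$, the second sum in (8) is at least $\delta^2/2$.** There are at most $n$ nonempty cells, so those with $\delta_Q\ge\delta/(2\sqrt n)$ contribute at least $\delta^2/4$. For each of them, Lemma 7 gives a dyadic $\sigma\le\delta_Q<b/R$ with
$$\|U_\sigma(x_Q^\circ)-U_\sigma(y_Q^\circ)\|\ge\delta_Q/(40\Lambda).$$
The left side is at most $2\sigma\sqrt{n+1}$, so
$$\sigma\ge\frac{\delta}{160\Lambda\sqrt{n(n+1)}}\ge\frac\delta R\ge\frac b{R^3}.$$
Thus this scale occurs in $\Phi_{b,l}$. Summing over these cells and over the good $l$,
$$\|\Phi(x)-\Phi(y)\|^2\ge\frac12\cdot\frac{\delta^2}4\cdot\frac1{(40\Lambda)^2}\ge\Big(\frac\delta{120\Lambda}\Big)^2.\qquad∎$$

## C Properties of the Optimum: Proofs for Section 5

### C.1 Proof of Lemma 9

Write $D_{ss'}=D(x^s,x^{s'})$. The program (1) is bounded, and a small multiple of the identity is a strictly feasible Gram matrix for the constraints with $s\ne s'$. By semidefinite duality, there are symmetric weights $w_{ss'}\ge0$ with
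$$\sum_{s,s'}w_{ss'}D_{ss'}^2=V,\qquad\frac12\sum_{s,s'}w_{ss'}(f_s-f_{s'})^2\ge\operatorname{Var}_\pi f\quad\text{for all }f.\tag{9}$$

Let the chain jump from $x^s$ to $x^{s'}$ at rate $w_{ss'}/\pi_s$. It is reversible for $\pi$, and (9) says that its spectral gap is at least 1. This proves item 1.

For item 2, choose permutations $g_{ss'}$ with $\|x^s-g_{ss'}x^{s'}\|=D_{ss'}$ and $g_{s's}=g_{ss'}^{-1}$. Consider the chain on pairs $(s,g)$ that jumps to $(s',gg_{ss'})$ at rate $w_{ss'}/\pi_s$. It is reversible for the product of $\pi$ and the uniform measure on $S_n$, and its first coordinate is our chain.

Let $-\mathcal L$ be its generator and put $z(s,g)=gx^s$. A jump from $s$ to $s'$ moves $z$ by exactly $D_{ss'}$. Since $\mathcal L$ is positive semidefinite, in stationarity we have
$$\mathbb E\,D(X_0,X_t)^2\le\mathbb E\|z_0-z_t\|^2=2\langle z,(I-e^{-t\mathcal L})z\rangle\le2t\langle z,\mathcal Lz\rangle=tV.$$

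Finally, apply (9) to $f=D(\cdot,x')$ for fixed $x'$. By the triangle inequality its variance is at most $V/2$. The Efron–Stein inequality for the independent variables $X,X'$ then gives $\operatorname{Var}D(X,X')\le V$. ∎

### C.2 Proof of Lemma 10

Equip $\mathbb R^k$ with the metric $\bar d(u,u')=\min\{\|u-u'\|,\Delta\}$. Let $W$ be the square root of the optimal quadratic transport cost for $\bar d$ between measures of mass $n$. We identify clouds with their counting measures.

A permutation either uses a pair at distance at least $\Delta$ or has the same cost as for the Euclidean metric. By Fact A.3,
$$W(z,z')\ge\min\{D(z,z'),\Delta\}\quad\text{for all clouds }z,z'.\tag{10}$$

Put $z^s=\Pi x^s$, and define
$$\nu_s=\mathbb E[\Pi X_t\mid X_0=x^s],\qquad e_s^2=\mathbb E[D(z^s,\Pi X_t)^2\mid X_0=x^s].$$
The first expectation is an average of counting measures. Averaging optimal matchings gives a transport plan from $z^s$ to $\nu_s$ with Euclidean quadratic cost $e_s^2$.

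**Rounding.** Let $J$ be the least integer with $2^{-J}\sqrt n\le1/32$. Fix nested partitions of $\mathbb R^k$ into half-open cubes of diameters $r_j=2^{-j}\Delta$, for $j=0,\dots,J$. These partitions do not depend on the clouds.

Given $s,s'$, let $\mathcal P$ be the set of points of $z^s$ and $z^{s'}$. *Mark* a cube of level $j$ if its distance to $\mathcal P$ is at most $r_j$. The parent of a marked cube is marked.

Each marked cube of level $j$ lies in a ball of radius $2r_j$ around a point of $\mathcal P$. The cube has volume $(r_j/\sqrt k)^k$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. So the total number of marked cubes is at most
$$M_0=2n(J+1)9^k.$$

Let $\omega(u)$ be the center of the smallest marked cube containing $u$, or the origin if there is none. We claim that
$$\bar d(u,\omega(u))\le\operatorname{dist}(u,\mathcal P)+r_J.$$
If the cube has level $J$, this is immediate. If it has level $j<J$, its child containing $u$ is unmarked, so $\operatorname{dist}(u,\mathcal P)>r_j/2\ge\|u-\omega(u)\|$. If there is no marked cube, then $\operatorname{dist}(u,\mathcal P)>\Delta$.

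It follows that $\bar d(a,\omega(u))\le2\|a-u\|+r_J$ for every $a\in\mathcal P$. Let $\omega_\#$ denote pushforward by $\omega$. Applying this inequality to the plan above gives
$$W(z^s,\omega_\#\nu_s)\le2e_s+\sqrt n\,r_J\le2e_s+\Delta/32,\tag{11}$$
and the same holds for $s'$.

**Comparing the rounded measures.** Let $\nu=\nu_s-\nu_{s'}$, which has total mass zero. The map $\omega$ is constant on each marked cube with its marked children removed. It is also constant outside the marked cubes of level 0. These regions partition $\mathbb R^k$.

When their $\nu$-masses are written in terms of cubes, each marked cube appears twice. Hence $\|\omega_\#\nu\|_1\le2\sum_{Q\text{ marked}}|\nu(Q)|$. Leave the common mass in place and move the rest at cost at most $\Delta^2$ per unit. This gives
$$W(\omega_\#\nu_s,\omega_\#\nu_{s'})^2\le\Delta^2\sum_{Q\text{ marked}}|\nu(Q)|\le\Delta^2\sqrt{M_0}\,\Big(\sum_{Q}\nu(Q)^2\Big)^{1/2}.\tag{12}$$
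The last sum runs over all cubes of all levels, so it does not involve the marking.

Now draw $s,s'$ independently from $\pi$. Let $N_Q$ be the number of points of $\Pi X$ in $Q$. At each level, $\sum_QN_Q^2\le n^2$. By item 1 of Lemma 9,
$$\mathbb E\sum_Q\nu(Q)^2=2\sum_Q\operatorname{Var}\nu_s(Q)\le2e^{-2t}\sum_Q\mathbb EN_Q^2\le2e^{-2t}(J+1)n^2.$$
By (12) and Jensen's inequality,
$$\mathbb E\,W(\omega_\#\nu_s,\omega_\#\nu_{s'})\le\Delta\big(2M_0(J+1)n^2e^{-2t}\big)^{1/4}.$$
This is at most $\Delta/16$ for some $t\le C(k+\log n)$ that depends only on $k$ and $n$.

Combining this bound with (10), (11) and the triangle inequality,
$$\mathbb E\min\{D(z^s,z^{s'}),\Delta\}\le4\,\mathbb Ee_s+\Delta/8\le4(\mathbb Ee_s^2)^{1/2}+\Delta/8.\qquad∎$$

## D Generalization: Proofs for Section 6 and the Main Results

### D.1 Proof of Lemma 11

For the first claim, use an optimal matching of $x$ and $y$ together with $\mathbb E\|\Pi u\|^2=\|u\|^2$.

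For the second, Fact A.1 and a union bound show that, with probability at least $1-n^2e^{-k/4}\ge1/2$, we have $\|\Pi(x_i-y_j)\|\ge\|x_i-y_j\|/2$ for all $i,j$. On this event the cost of every matching shrinks by a factor of at most 2. ∎

### D.2 Proof of Lemma 12

The assignment $gx^s\mapsto F_s$ is well defined and 1-Lipschitz for the Frobenius norm. Extend it to a 1-Lipschitz map $\tilde F$ by Fact A.4. Then
$$F(x)=\frac1{n!}\sum_{g\in S_n}\tilde F(gx)$$
is invariant and 1-Lipschitz, and $F(x^s)=F_s$. ∎

### D.3 Proof of Theorem 1

If $d\le\log n$, apply Lemma 8 with $k=d$ and rescale.

Otherwise take $k$ and $\Pi$ from Lemma 11. Map $x$ to the function $\Pi\mapsto\Phi(\Pi x)$, viewed in the Hilbert space of square-integrable vector-valued functions of $\Pi$. This map is invariant. It is well defined because $\Phi$ is Lipschitz and $\Phi(0)=0$. Lemmas 8 and 11 give
$$\frac{D(x,y)^2}{8(120\Lambda)^2}\le\mathbb E_\Pi\|\Phi(\Pi x)-\Phi(\Pi y)\|^2\le C\log n\cdot D(x,y)^2.$$
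Here $\Lambda\le Cn^{1/4}\sqrt{\log n}$, so rescaling gives distortion at most $Cn^{1/4}\log n$. ∎

### D.4 Proof of Theorem 2

We may assume $\mathbb E\,D(X,X')^2>0$. First suppose $\mu$ is finitely supported, and merge clouds that are reorderings of each other.

Let $\Delta=\mathbb E\,D(X,X')$. The variance bound in Lemma 9 gives
$$\mathbb E\,D(X,X')^2\le\Delta^2+V,\qquad\mathbb E\min\{D(X,X'),\Delta\}\ge\Delta-\sqrt V.$$

Average Lemma 10 over the random projection of Lemma 11, so that $t\le C\log n$. By Lemma 11, the left side is at least $\frac14\mathbb E\min\{D(X,X'),\Delta\}$. By Jensen's inequality, Lemma 11 and item 2 of Lemma 9, the right side is at most $4\sqrt{tV}+\Delta/8$. Therefore
$$\frac{\Delta-\sqrt V}4\le4\sqrt{tV}+\frac\Delta8.$$
So $\Delta\le(2+32\sqrt t)\sqrt V$, and $\mathbb E\,D(X,X')^2\le CV\log n$. Extending an optimum of (1) by Lemma 12 gives the required map.

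For general $\mu$, approximate $X$ by a finitely valued $\tilde X$ with $\mathbb E\|X-\tilde X\|^2\le\eta^2$, and use the map constructed for $\tilde X$. By (A) and Minkowski's inequality, the square roots of both expectations in (B′) change by at most $2\eta$. For small enough $\eta$, the distortion bound increases by a factor of at most 2. ∎

### D.5 Proof of Proposition 3

We may assume $n$ is large. Let $k=\lfloor\log_2n\rfloor$, let $\mathcal C^\perp$ be the code in Fact A.6, and let $\mathcal C$ be its dual. Then $m=|\mathcal C|\le2^{k/2}\le n$.

For $u\in\mathbb F_2^k$, let $x^u$ consist of the coset $u+\mathcal C\subset\{0,1\}^k\subset\mathbb R^d$ together with $n-m$ copies of a fixed point at distance more than $\sqrt{mk}$ from the cube. An optimal matching pairs the extra points with each other. Writing $d_H$ for Hamming distance,
$$D(x^u,x^{u'})^2=m\,d_H(u+u',\mathcal C).$$
Indeed, every pair of points from the two cosets has squared distance at least $d_H(u+u',\mathcal C)$, and a translation of $\mathbb F_2^k$ attains this for all $m$ pairs.

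Let $u,u'$ be independent and uniform. The probability that $d_H(u+u',\mathcal C)\le k/10$ is at most $2^{k/2}2^{0.47k}2^{-k}\le1/2$. So $\mathbb E\,D(x^u,x^{u'})^2\ge mk/20$.

Now let $F$ be invariant and satisfy (A), and put $f(u)=F(x^u)$. This function is constant on cosets of $\mathcal C$, so its Fourier transform is supported on $\mathcal C^\perp$. Every nonzero element of $\mathcal C^\perp$ has Hamming weight at least $k/10$. With $\mathbf e_a$ the standard basis vectors and $|S|$ the Hamming weight,
$$km\ge\sum_{a=1}^k\mathbb E\|f(u+\mathbf e_a)-f(u)\|^2=4\sum_S|S|\,\|\hat f(S)\|^2\ge\frac k5\,\mathbb E\|f(u)-f(u')\|^2.$$
Thus $\mathbb E\|f(u)-f(u')\|^2\le5m$, and the average distortion on the law of $x^u$ is at least $\sqrt k/10$. ∎

### D.6 Proof of Corollary 4

Let $\mu$ give each vertex mass proportional to its degree, and take $F$ from Theorem 2. Suppose no set has the stated conductance. By Fact A.5 the spectral gap is at least $\varepsilon^2/2$.

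Along each edge $F$ changes by at most $r$. Applying the spectral gap to each coordinate of $F$ gives $\mathbb E\|F(X)-F(X')\|^2\le2r^2/\varepsilon^2$. Theorem 2 then gives
$$\mathbb E\,D(X,X')^2\le Cr^2\log n/\varepsilon^2.$$
Some vertex $x$ satisfies the same bound for $\mathbb E\,D(x,X')^2$. By Markov's inequality, a ball of radius $Cr\sqrt{\log n}/\varepsilon$ around $x$ contains at least half of the volume. ∎
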